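\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\vphi}{\varphi}
\newcommand{\Dsym}{D^{\mathrm{sym}}}
\newcommand{\QH}{Q_{\mathrm H}}
\newcommand{\QP}{Q_{\mathrm P}}
\newcommand{\QT}{Q_{\mathrm T}}
\DeclareMathOperator{\ggrad}{grad}

\title[A Mean Value Proof]{On a Mean Value Proof of the Dual-Connection Characterization of Relative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elshiaty and Petra showed that relative smoothness on a dually flat manifold can be recognized from a Hessian, a pairing or a Taylor inequality and, for convex objectives, from a norm inequality. We give a short, self-contained proof of their theorem. Each of the first three inequalities is a bound on a quotient. By Rolle's theorem, every value of the pairing quotient or of the Taylor quotient is a value of the Hessian quotient at an intermediate point. This one identity gives both directions of both equivalences, with and without absolute values. Neither integration nor geodesic energies are needed.
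\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Step size rules for mirror descent rest on a comparison between the objective $f$ and a convex potential $\vphi$. For twice differentiable functions on an open convex set $M$, this comparison is called relative smoothness and reads
\begin{equation*}
    \partial^2 f(x)\preceq L\,\partial^2\vphi(x)\qquad\forall x\in M .
\end{equation*}

A positive definite $\partial^2\vphi$ is also a Riemannian metric, and it comes with a pair of flat connections $\nabla,\nabla^\ast$. Elshiaty and Petra~\cite[Theorem~3.1]{EP} expressed relative smoothness in this geometry through four conditions, modelled on the Levi--Civita descriptions of a Lipschitz gradient~\cite[Section~10.4]{Boumal}. Two of the conditions concern one point of $M$, and two concern a pair of points. Most of their proof is spent on passing between these two kinds. We show that a single mean value identity, Lemma~\ref{lem:mean-value}, does all of this work.

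\subsection*{Related Work}
Relative smoothness goes back to~\cite{BDX,BBT,LFN}, and its two-sided version to~\cite{BSTV}. The only proof of the dual-connection characterization that we know is the original one~\cite[Section~3.1]{EP}, which writes divergences as energies of geodesics, following~\cite{AyAmari}. The closest earlier result is~\cite[Proposition~1.1]{LFN}; see also~\cite[Proposition~1]{BBT}. It obtains the coordinate versions of the one-sided conditions by applying the textbook characterizations of convexity to $L\vphi-f$. Our proof relies on none of these results.

The tools that we do use are classical, and we include their proofs. The first identity of Lemma~\ref{lem:coordinates} appears in~\cite[Proposition~III.2]{ZYS} and~\cite[Proposition~3.3]{EP}. The second is the adjointness of dual transports~\cite[Chapter~6]{Amari}, applied as in~\cite[Corollary~3.8]{EP}. The eigenvalue argument for the norm form is that of~\cite[Corollary~3.5]{EP}. Lemma~\ref{lem:mean-value} is Cauchy's mean value theorem, together with its extension to Taylor remainders~\cite[Chapter~5]{Apostol}, on a line segment. Similar quotient formulas for Jensen's inequality are given in~\cite{Mercer,PPS}.

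\subsection*{Contribution and Organisation}
The theorem belongs to Elshiaty and Petra. Our contribution is the observation that it follows from a Cauchy-type mean value identity. This simplifies the proof in two ways.
\begin{enumerate}
    \item \textit{One argument for four implications.} The same identity leads from the Hessian form to the pairing and Taylor forms, and from each of them back.
    \item \textit{No separate treatment of signs.} The identity does not involve $L$ or any inequality. The one-sided and two-sided statements are therefore proved together.
\end{enumerate}
Section~\ref{sec:setting} fixes the setting and writes the geometric quantities in coordinates. Section~\ref{sec:characterization} states the theorem, proves it, and compares the argument with earlier ones.

\subsection*{Notation}
Tangent spaces are identified with $\R^n$ through the primal coordinates. The first and second coordinate derivatives of $f$ at $x$ are written $df_x(v)$ and $\partial^2f(x)[v,w]$. The norm of the inner product $g_x$ is $\|\cdot\|_{g(x)}$.

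\section{Geometric Setting}\label{sec:setting}

\subsection{Dually flat manifolds}
Let $M\subseteq\R^n$ be open and convex, and let $\vphi:M\to\R$ be smooth with $g:=\partial^2\vphi\succ0$. Constant vector fields are parallel for the primal connection $\nabla$. The dual connection $\nabla^\ast$ is determined by the product rule
\begin{equation}\label{eq:duality}
    \frac{d}{dt}\,g(Y,Z)=g(\nabla^\ast_{\dot\gamma}Y,Z)+g(Y,\nabla_{\dot\gamma}Z)
\end{equation}
for vector fields $Y,Z$ along a curve $\gamma$. This is the setting of~\cite[Section~2.2]{EP}, except that we do not require $\partial\vphi(M)$ to be convex.

The gradient of $f\in C^2(M)$ is defined by $g_x(\ggrad f(x),w)=df_x(w)$. Given any smooth curve with $\gamma(0)=x$ and $\gamma(1)=y$, let $P^{\nabla^\ast}_{1\to0}:T_yM\to T_xM$ be the $\nabla^\ast$-parallel transport along it.

\begin{lemma}[Coordinate expressions]\label{lem:coordinates}
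For $x,y\in M$ and $v,w\in\R^n$,
\begin{equation*}
    g_x\bigl(\nabla^\ast_v\ggrad f(x),w\bigr)=\partial^2f(x)[v,w],
    \qquad
    g_x\bigl(P^{\nabla^\ast}_{1\to0}\ggrad f(y),w\bigr)=df_y(w).
\end{equation*}
\end{lemma}

\begin{proof}
Take $Z\equiv w$ in~\eqref{eq:duality}, so that the last term vanishes. For $Y=\ggrad f$ along $t\mapsto x+tv$ we have $g(Y,w)=df_{x+tv}(w)$, and~\eqref{eq:duality} at $t=0$ is the first identity. For the $\nabla^\ast$-parallel field $Y$ along $\gamma$ with $Y(1)=\ggrad f(y)$, equation~\eqref{eq:duality} says that $g(Y,w)$ is constant. Its values at $t=0$ and $t=1$ are the two sides of the second identity.
\end{proof}

\subsection{Divergences}
The canonical divergence and its symmetrization are
\begin{align*}
    D(y,x)&:=\vphi(y)-\vphi(x)-d\vphi_x(y-x),\\
    \Dsym(x,y)&:=D(x,y)+D(y,x)=(d\vphi_y-d\vphi_x)(y-x).
\end{align*}
Both are positive for $y\neq x$, because $\partial^2\vphi\succ0$ on the segment from $x$ to $y$.

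\section{Geometric Characterization of Relative Smoothness}\label{sec:characterization}

Fix $L\geq0$. As in~\cite{EP}, we call $f$ \emph{$L$-smooth relative to $\vphi$} if $\partial^2f\preceq L\,\partial^2\vphi$ on $M$. Convexity is taken in the primal coordinates, so that it means $\partial^2f\succeq0$.

\begin{theorem}[Elshiaty and Petra]\label{thm:main}
For $f\in C^2(M)$, consider the following conditions, each required for all $x,y\in M$ and $v\in\R^n$:
\begin{enumerate}
    \item[(N)] $\|\nabla^\ast_v\ggrad f(x)\|_{g(x)}\leq L\|v\|_{g(x)}$;
    \item[(H)] $|g_x(\nabla^\ast_v\ggrad f(x),v)|\leq L\|v\|^2_{g(x)}$;
    \item[(P)] $|g_x(P^{\nabla^\ast}_{1\to0}\ggrad f(y)-\ggrad f(x),\,y-x)|\leq L\,\Dsym(x,y)$;
    \item[(T)] $|f(y)-f(x)-df_x(y-x)|\leq L\,D(y,x)$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
    \item[(i)] With the absolute values removed, each of \textup{(H)}, \textup{(P)}, \textup{(T)} is equivalent to $L$-smoothness of $f$ relative to $\vphi$.
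    \item[(ii)] As written, each of the four conditions is equivalent to $-Lg\preceq\partial^2f\preceq Lg$.
    \item[(iii)] For convex $f$, each of the four conditions as written is equivalent to $L$-smoothness of $f$ relative to $\vphi$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) make up~\cite[Theorem~3.1]{EP}. Part (ii) is stated there in the paragraph after the theorem.

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of the theorem}}

\subsubsection{Pointwise forms: (H) and (N)}\label{sec:pointwise}
By Lemma~\ref{lem:coordinates}, the linear map $v\mapsto\nabla^\ast_v\ggrad f(x)$ is self-adjoint for $g_x$. In a $g_x$-orthonormal eigenbasis, (N) and (H) both say that its eigenvalues lie in $[-L,L]$. Hence (N) and (H) are equivalent.

\subsubsection{Two-point forms: (P) and (T)}
The conditions are trivial for $v=0$ or $y=x$. Otherwise, in each of (H), (P) and (T), divide the expression between the bars by the positive coefficient of $L$. By Lemma~\ref{lem:coordinates}, the resulting quotients are
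\begin{gather*}
    \QH(x,v)=\frac{\partial^2f(x)[v,v]}{\partial^2\vphi(x)[v,v]},
    \qquad
    \QP(x,y)=\frac{(df_y-df_x)(y-x)}{(d\vphi_y-d\vphi_x)(y-x)},\\[1ex]
    \QT(x,y)=\frac{f(y)-f(x)-df_x(y-x)}{\vphi(y)-\vphi(x)-d\vphi_x(y-x)}.
\end{gather*}
Each condition says that its quotient takes values in $[-L,L]$. Without the absolute value, it says that the quotient takes values in $(-\infty,L]$.

\begin{lemma}[Mean value identity]\label{lem:mean-value}
Let $Q$ be $\QP$ or $\QT$, and let $x,x+v\in M$ with $v\neq0$. Then there is $s\in(0,1)$ such that
\begin{equation}\label{eq:mean-value}
    Q(x,x+v)=\QH(x+sv,v).
\end{equation}
\end{lemma}

\begin{proof}
Put $c:=Q(x,x+v)$ and $\psi(t):=(f-c\vphi)(x+tv)$ for $t\in[0,1]$. Clearing the denominator of $c$ gives
\begin{equation*}
    \psi'(1)=\psi'(0)\quad\text{if }Q=\QP,
    \qquad
    \psi(1)-\psi(0)=\psi'(0)\quad\text{if }Q=\QT.
\end{equation*}
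So $\psi'(\tau)=\psi'(0)$ for some $\tau\in(0,1]$: take $\tau=1$ in the first case, and use the mean value theorem in the second. By Rolle's theorem, $\psi''(s)=0$ for some $s\in(0,\tau)$. This is the equation $c=\QH(x+sv,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I\subseteq\R$ be closed, and let $Q$ be $\QP$ or $\QT$. If $\QH$ takes values in $I$, then so does $Q$, by~\eqref{eq:mean-value}. Conversely, suppose that $Q$ takes values in $I$, and fix $x\in M$ and $v\neq0$. The quotient $\QH$ is continuous in $x$ and unchanged by scaling $v$. For small $\varepsilon>0$, identity~\eqref{eq:mean-value} therefore provides $s_\varepsilon\in(0,1)$ with
\begin{equation*}
    Q(x,x+\varepsilon v)=\QH(x+s_\varepsilon\varepsilon v,\,v)\longrightarrow\QH(x,v)
    \qquad(\varepsilon\downarrow0),
\end{equation*}
so $\QH(x,v)\in I$. Thus, if one of the three quotients takes values in $I$, all three do.

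For $I=(-\infty,L]$ this is (i), since $\QH\leq L$ is the definition of relative smoothness. For $I=[-L,L]$ it is (ii), with (N) supplied by Section~\ref{sec:pointwise}. If $f$ is convex, the lower bound in (ii) holds automatically, which gives (iii).
\end{proof}

\begin{remark}[Optimal constants]
Since $I$ was an arbitrary closed set, the ranges of $\QH$, $\QP$ and $\QT$ have the same closure. In particular they have the same supremum and infimum, and $I=[\mu,\infty)$ gives the corresponding description of relative strong convexity in the sense of~\cite{LFN}. The ranges themselves can differ. For $\vphi(x)=x^2/2$ and $f(x)=x^4$ on $\R$, the quotients $\QP$ and $\QT$ are positive, while $\QH(0,1)=0$.
\end{remark}

\subsection{Comparison with Earlier Arguments}
The proof in~\cite{EP} passes through eight auxiliary statements, numbered 2.1 and 3.3--3.9 there. It represents $D$ and $\Dsym$ by energy integrals, and it integrates a second-derivative bound once for (P) and twice for (T). Each converse has its own limit computation along shifted geodesics, and a further sign argument restores the absolute values. Identity~\eqref{eq:mean-value} replaces all of these steps.

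After Lemma~\ref{lem:coordinates}, one could instead quote~\cite[Proposition~1.1]{LFN} for $f$ and for $-f$. That citation contains the analytic part of the theorem. It rests in turn on three characterizations of convexity~\cite[Theorems~2.1.2--2.1.4]{Nesterov}, which take five implications in the concise account~\cite[Proposition~1.6]{Chewi}. If convexity itself is left out, the textbook argument can be cut down to a cycle of three implications, each with a different reason: Taylor's formula for (H)$\Rightarrow$(T), symmetrization for (T)$\Rightarrow$(P), and a difference quotient of $df$ for (P)$\Rightarrow$(H). That cycle is also short, and the gain over it is one of structure more than of length. Here (P) and (T) share one argument, the converses need only the continuity of $\QH$, and there is no second pass for $-f$.

\section{Conclusion}
The dual-connection characterization of relative smoothness follows from the product rule for dual connections, Rolle's theorem and the diagonalization of a self-adjoint map. The pairing and Taylor quotients are values of the Hessian quotient at intermediate points. This explains why the three conditions hold with the same constant, whether the bound is one-sided or two-sided.

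\end{document}
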